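\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Solve}{\textup{\textsc{Solve}}}
\DeclareMathOperator{\opt}{opt}

\title[Hitting Affine Families without Parametric Search]{Hitting Affine Families of Convex Polyhedra, without Parametric Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cardinal, Goaoc and Wajsbrot showed that, for fixed $d$ and $k$, strongly quadratic time suffices to decide whether $k$ points can hit a one-parameter affine family of polytopes in $\RR^d$. Their proof runs parametric search on Megiddo's linear programming algorithm. We give a short proof that uses neither, and combines Radon's lemma with Clarkson's sampling method instead. The algorithm is deterministic, takes strongly linear time, and allows unbounded polyhedra. We also give a direct proof of their polynomial bound for finite adaptability in fixed dimension. The only real algebraic geometry needed is the Tarski--Seidenberg theorem for formulas of bounded length.
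\end{abstract}

\maketitle

\section{Introduction}

This paper gives new proofs of the two theorems of Cardinal, Goaoc and Wajsbrot~\cite{CGW} on continuous families of convex polyhedra. The first is a polynomial bound in fixed dimension, which we obtain without appealing to fast quantifier elimination. The second, our main subject, is a fast algorithm for families with one parameter. There, the simpler proof also gives a stronger statement.

\subsection{Hitting an affine family}

Let $\Omega\subseteq\RR^p$, and let the matrix $A(\omega)\in\RR^{m\times d}$ and the vector $b(\omega)\in\RR^m$ depend affinely on $\omega\in\Omega$. The sets
\[
P(\omega)=\{x\in\RR^d\colon A(\omega)x\le b(\omega)\},\qquad \omega\in\Omega,
\]
form an \emph{affine family of polyhedra}, denoted by $P(\Omega)$. A \emph{hitting set} for $P(\Omega)$ is a subset of $\RR^d$ that meets every $P(\omega)$. In particular, there is none if some $P(\omega)$ is empty. The question is the following.
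\begin{quote}
\textit{Given $P(\Omega)$ and an integer $k\ge1$, is there a hitting set with at most $k$ points?}
\end{quote}

\subsection{Context: finite adaptability}

The question comes from robust optimization. In the \emph{$k$-adaptability problem} of Bertsimas and Caramanis~\cite{BC}, one commits to a decision $x_f$ and to $k$ possible responses, and uses the best feasible response once $\omega$ is known. Writing $[k]=\{1,\dots,k\}$, the value of the problem is
\begin{equation}\label{eq:fa}
\inf_{\substack{x_f\in\RR^\ell\\ x_s^1,\dots,x_s^k\in\RR^\delta}}\ \sup_{\omega\in\Omega}\ \min_{i\in[k]}\
\bigl\{c_f^Tx_f+c_s(\omega)^Tx_s^i\colon A_f(\omega)x_f+A_s(\omega)x_s^i\le b(\omega)\bigr\},
\end{equation}
where $A_f,A_s,b,c_s$ are affine maps and $\min\emptyset=+\infty$. The \emph{decision version} asks whether this value is at most a given $t$. For $\ell=0$, a solution of cost at most $t$ is the same as a hitting set for the family defined by $A_s(\omega)x\le b(\omega)$ and $c_s(\omega)^Tx\le t$.

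\subsection{Results}

An algorithm takes \emph{strongly $O(T)$ time} if it performs $O(T)$ arithmetic operations, comparisons and bookkeeping steps, and if on rational input all the numbers it computes have bit size polynomial in that of the input. Our first statement is \cite[Theorem~1]{CGW}.

\begin{theorem}\label{thm:adapt}
Fix $k$, $\ell$, $\delta$ and $p$. If $\Omega\subseteq\RR^p$ is given by $v$ linear inequalities and Problem~\eqref{eq:fa} has $m$ constraints, then its decision version can be solved in strongly $(m+v)^{O(1)}$ time.
\end{theorem}

The main result strengthens \cite[Theorem~2]{CGW}, which has the bound $O(m^2)$ and requires every $P(\omega)$ to be bounded.

\begin{theorem}\label{thm:main}
Fix $d$ and $k$. Given an affine family of polyhedra $P([\alpha,\beta])$ in $\RR^d$ with $m$ constraints, one can decide deterministically, in strongly $O(m)$ time, whether it has a hitting set with at most $k$ points.
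\end{theorem}

We use three textbook facts without proof: the Tarski--Seidenberg theorem, Radon's lemma, and the bound on the number of faces of a hyperplane arrangement. The proof of Theorem~\ref{thm:main} consists of Sections~\ref{sec:short} and~\ref{sec:one}, and is independent of Section~\ref{sec:poly}.

\subsection{Background and related work}

\subsubsection{Earlier results and proofs}

Problem~\eqref{eq:fa} is NP-hard for $k=2$ when the dimensions are not fixed~\cite{BC}. Kedad-Sidhoum, Medvedev and Meunier~\cite[Proposition~1.3]{KMM} reduce it to one linear program when $\Omega$ is an interval and $A_f$, $A_s$ and $c_s$ are constant. When the matrices vary with $\omega$ the constraints become bilinear, and the only earlier proofs we know of the results above are those of~\cite{CGW}.

There, Theorem~\ref{thm:adapt} is deduced from the complexity bounds of Basu, Pollack and Roy~\cite{BPR} for quantifier elimination. We replace these bounds by a one-paragraph argument, at the price of a larger exponent. The argument is the method of test points of Ferrante and Rackoff~\cite{FR} and Weispfenning~\cite{W}.

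For one-parameter families, the proof in~\cite{CGW} covers $[\alpha,\beta]$ greedily from left to right, and we keep this idea. The work lies in computing a greedy step. In~\cite{CGW} this takes Megiddo's linear programming algorithm~\cite{M84}, the further fact that this algorithm is an algebraic decision tree of bounded degree, and parametric search~\cite{M83} on that tree. The trees of the $k$ steps are then composed, using subtrees that compare roots of polynomials. We compute a step directly, by a three-line recursion.

\subsubsection{Related techniques in computational geometry}

The observation behind our proof is that, inside a large ball, a greedy step is a \emph{quasiconvex program} in the sense of Amenta, Bern and Eppstein~\cite{ABE}. The tools we then apply are known. Lemma~\ref{lem:basis} is a version of their bound on the size of a basis; see also~\cite[Theorem~4]{E}. Lemma~\ref{lem:net} is a weak form of the $\eps$-net theorem of Haussler and Welzl~\cite{HW}. The recursion is Clarkson's~\cite{C}. It was derandomized by Chazelle and Matou\v{s}ek~\cite{CM}, and we follow Chan's simpler derandomization~\cite{Chan}, which builds nets in groups of constant size. Treating the radius of the ball symbolically is also a standard device; see for instance Seidel~\cite{S}. We prove everything that we take from these works.

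\section{Short formulas and strong polynomiality}\label{sec:short}

We consider first-order formulas over $\RR$, written with $0,1,+,-,\times,=,<$. The Tarski--Seidenberg theorem~\cite[Chapter~2]{BPR} states that every such formula is equivalent to a Boolean combination of sign conditions on integer polynomials in its free variables.

Call a formula \emph{short} if its length is bounded in terms of the fixed parameters alone. Its free variables may stand for numbers of the input. Up to renaming variables there are finitely many formulas of a given length, so the quantifier-free equivalents of short formulas can be stored in the program. A \emph{test} is a short formula whose free variables all stand for input numbers, except possibly for one variable $M$.

\begin{lemma}\label{lem:test}
A test has the same truth value for all sufficiently large $M$, and this value can be computed in strongly $O(1)$ time.
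\end{lemma}
\begin{proof}
Pass to the quantifier-free equivalent and expand each polynomial in powers of $M$. For large $M$, its sign is that of its leading nonzero coefficient, or zero if there is none. The coefficients are fixed integer polynomials in $O(1)$ input numbers.
\end{proof}

Our algorithms access the input only through tests, and otherwise handle only indices and formulas. The numbers computed in one test are never used in another. To bound the running time in the strong sense, it is therefore enough to count steps.

\section{Polynomial bounds in fixed dimension}\label{sec:poly}

We eliminate quantifiers one at a time. The \emph{size} of a Boolean combination of short formulas is its number of connectives and occurrences of short formulas.

\begin{lemma}\label{lem:elim}
Let $F$ be a Boolean combination of short formulas, of size $n$, and let $y$ be a variable. In $O(n^3)$ steps, each of $\exists y\,F$ and $\forall y\,F$ can be rewritten as a Boolean combination of short formulas, of size $O(n^3)$, in which $y$ is not free.
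\end{lemma}
\begin{proof}
By negation it suffices to treat $\exists y\,F$. By Tarski--Seidenberg, we may assume that $F$ is a Boolean combination of sign conditions on $O(n)$ polynomials $g_i$, each of bounded length and of degree at most a constant $D\ge1$. View them as polynomials in $y$. For $a\in[D]$, let $\rho_{i,a}$ be the $a$th smallest real root of $g_i$, or $0$ if $g_i$ vanishes identically or has fewer than $a$ distinct real roots. Consider the $O(n^2)$ functions
\[
\tau=\tfrac12(\rho_{i,a}+\rho_{i',a'})+e,\qquad e\in\{-1,0,1\},
\]
of the other variables. For each of them, $y=\tau$ is expressed by a short formula. Whatever the values of the other variables, the points $\rho_{i,a}$ cut the line into points and open intervals on which $F$ is constant, and each piece contains some $\tau$. Hence $\exists y\,F$ is equivalent to $\bigvee_\tau F_\tau$, where $F_\tau$ is obtained from $F$ by replacing each sign condition $\varphi$ by the short formula $\exists y\,(y=\tau\wedge\varphi)$.
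\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
The value~\eqref{eq:fa} is at most $t$ if and only if for all $\theta$ there exist $x_f,x_s^1,\dots,x_s^k$ such that for all $\omega$,
\[
(\theta\le t)\ \vee\ (\omega\notin\Omega)\ \vee\ \bigvee_{i\in[k]}\Bigl(A_f(\omega)x_f+A_s(\omega)x_s^i\le b(\omega)\ \wedge\ c_f^Tx_f+c_s(\omega)^Tx_s^i\le\theta\Bigr).
\]
This is a Boolean combination of short formulas, of size $O(m+v)$, preceded by a constant number of quantifiers. Apply Lemma~\ref{lem:elim} to each quantifier, starting with the innermost. The result is a Boolean combination of $(m+v)^{O(1)}$ tests, which we evaluate by Lemma~\ref{lem:test}.
\end{proof}

\section{Hitting a one-parameter family}\label{sec:one}

We turn to Theorem~\ref{thm:main}. Write the constraints of $P(\omega)$ as $f_i(x,\omega)\le0$ for $i\in[m]$. Each $f_i$ is affine in $x$ for fixed $\omega$, and affine in $\omega$ for fixed $x$. In particular,
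\begin{equation}\label{eq:interval}
\text{if } f_i(x,s)\le0 \text{ and } f_i(x,t)\le0, \text{ then } f_i(x,\omega)\le0 \text{ for all }\omega\in[s,t].
\end{equation}
We fix $M>0$ and look for a hitting set in the Euclidean ball $K=\{x\in\RR^d\colon\|x\|\le M\}$. This restriction is removed in Section~\ref{sec:proof}.

\subsection{Structure of a hitting set}

Fix $s\in[\alpha,\beta]$. A \emph{candidate} is a pair $(x,t)\in K\times[s,\beta]$. It \emph{satisfies} constraint $i$ if $f_i(x,s)\le0$ and $f_i(x,t)\le0$, and \emph{violates} it otherwise. We add a dummy candidate $\bot=(0,-\infty)$, which by convention satisfies every constraint. A candidate is \emph{better} than another if it has a larger $t$, or the same $t$ and a smaller $\|x\|$.

For each $S\subseteq[m]$, there is a unique best candidate satisfying all the constraints in $S$. Indeed, those other than $\bot$ form a compact set. If it is nonempty, then $t$ attains a maximum on it, and the corresponding points $x$ form a compact convex set, which has a unique point of least norm. We denote the best candidate by $\opt_s(S)$, or by $\opt(S)$ when $s$ is understood.

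The \emph{greedy sequence} is defined by $s_0=\alpha$ and $(x_j,s_j)=\opt_{s_{j-1}}([m])$ for $j\in[k]$. It \emph{fails} if it produces $\bot$. The next lemma is the counterpart of \cite[Lemma~4.3]{CGW}.

\begin{lemma}\label{lem:greedy}
The ball $K$ contains a hitting set with at most $k$ points if and only if the greedy sequence does not fail and $s_k=\beta$.
\end{lemma}
\begin{proof}
By~\eqref{eq:interval}, $x_j\in P(\omega)$ for all $\omega\in[s_{j-1},s_j]$, so the condition is sufficient.

Conversely, the points $y$ of a hitting set in $K$ give at most $k$ closed intervals $\{\omega\in[\alpha,\beta]\colon y\in P(\omega)\}$ that cover $[\alpha,\beta]$. Let $r(s)$ be the largest right endpoint of those that contain $s$. For the corresponding $y$, the candidate $(y,r(s))$ satisfies $[m]$. So the sequence does not fail, and $s_j\ge r(s_{j-1})$. If $s<\beta$ then $r(s)>s$, because the intervals that miss $s$ also miss a neighbourhood of $s$. Thus $s_k<\beta$ would give $k+1$ distinct right endpoints $r(s_0)<r(s_1)<\dots<r(s_k)$, which is impossible.
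\end{proof}

\subsection{Few constraints determine a step}

In this subsection and the next, $s$ is fixed. Put $h=2d+2$. Radon's lemma~\cite[Section~1.3]{Mat} states that any $d+2$ points of $\RR^d$, not necessarily distinct, can be split into two parts whose convex hulls meet.

\begin{lemma}\label{lem:basis}
Every $S\subseteq[m]$ has a subset $B$ with $|B|\le h$ and $\opt(B)=\opt(S)$.
\end{lemma}
\begin{proof}
Let $B\subseteq S$ be minimal with $\opt(B)=\opt(S)$, and call this candidate $(x^*,t^*)$. For each $i\in B$, the candidate $(y_i,t_i)=\opt(B\setminus\{i\})$ is better than $(x^*,t^*)$. Suppose that $|B|\ge2d+3$. Then there is a set $I\subseteq B$ of size $d+2$ such that either $t_i>t^*$ for all $i\in I$, or $t_i=t^*$ and $\|y_i\|<\|x^*\|$ for all $i\in I$.

Split $I$ by applying Radon's lemma to the points $y_i$. Let $y$ lie in both convex hulls, and let $t=\min_{i\in I}t_i$. In either case, $(y,t)$ is a candidate better than $(x^*,t^*)$. Now let $j\in B$. One of the two parts of $I$ does not contain $j$. For every $i$ in that part, $(y_i,t_i)$ satisfies $j$, and so does $(y_i,t)$ by~\eqref{eq:interval}. By convexity, $(y,t)$ satisfies $j$. Hence $(y,t)$ satisfies $B$ and is better than $\opt(B)$, a contradiction.
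\end{proof}

\subsection{Computing a step}

Put $\eps=1/(2(h+1)^2)$. A \emph{net} of $G\subseteq[m]$ is a subset $R\subseteq G$ such that $|R|\le\eps|G|$ and every candidate satisfying $R$ violates at most $\eps|G|$ constraints of $G$.

\begin{lemma}\label{lem:net}
There is an integer $n_0\ge1$, depending only on $d$, such that every $G\subseteq[m]$ with $|G|\ge n_0$ has a net.
\end{lemma}
\begin{proof}
Let $n=|G|$. The $2n$ quantities $f_i(x,s)$ and $f_i(x,t)$, for $i\in G$, are affine functions of the point $(x,t,tx)\in\RR^{2d+1}$. An arrangement of $2n$ hyperplanes in $\RR^{2d+1}$ has $O(n^{2d+1})$ faces~\cite[Section~6.1]{Mat}. So only $O(n^{2d+1})$ sets occur as the set of constraints of $G$ violated by a candidate. Form $R$ by $\lfloor\eps n\rfloor$ independent uniform draws from $G$. The probability that $R$ misses one of these sets having more than $\eps n$ elements is $O(n^{2d+1})\,(1-\eps)^{\lfloor\eps n\rfloor}$, which is less than $1$ for large $n$.
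\end{proof}

Here is the procedure $\Solve(S)$, for $S\subseteq[m]$.
\begin{enumerate}
\item If $|S|<n_0$, return $S$.
\item Split $S$ into groups of size between $n_0$ and $2n_0$. Find a net of each group by trying all its subsets, and let $T$ be the union of these nets.
\item Let $B=\Solve(T)$, and let $V$ be the set of constraints of $S$ violated by $\opt(B)$. If $V=\emptyset$, return $B$. Otherwise add $V$ to $T$ and repeat this step.
\end{enumerate}
The procedure asks two kinds of \emph{questions}, both about sets of bounded size: whether $R$ is a net of $G$, and whether $\opt(B)$ violates $i$. We count each question as one step.

\begin{lemma}\label{lem:solve}
In $O(1+|S|)$ steps, $\Solve(S)$ returns a set $B$ with $|B|<n_0$ and $\opt(B)=\opt(S)$.
\end{lemma}
\begin{proof}
We use induction on $|S|$, and may assume $|S|\ge n_0$. By Lemma~\ref{lem:basis}, choose $B^*\subseteq S$ with $|B^*|\le h$ and $\opt(B^*)=\opt(S)$.

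Consider a round of step~(3) with $|T|<|S|$, so that $\opt(B)=\opt(T)$ by induction. Since $T\subseteq S$, this candidate is at least as good as $\opt(S)=\opt(B^*)$. If it satisfies $B^*$, then by uniqueness it equals $\opt(S)$, so $V=\emptyset$ and the procedure returns a correct answer. Otherwise $V$ contains an element of $B^*$, which is new to $T$ because $V\cap T=\emptyset$. This can happen at most $h$ times.

Summing over the groups shows that the initial set $T$ is a net of $S$. So it has at most $\eps|S|$ elements, and each round adds at most $\eps|S|$ more. In each of the first $h+1$ rounds we therefore have
\[
|T|\le(h+1)\,\eps|S|=\frac{|S|}{2(h+1)}<|S|,
\]
and the procedure stops within these rounds.

The sets passed to the recursive calls have total size at most $|S|/2$. The rest of the work, including the calls that stop at step~(1), takes $O(|S|)$ steps. The total is $O(|S|+|S|/2+|S|/4+\cdots)=O(|S|)$.
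\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

It remains to answer the questions and to remove the ball.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $j=1,\dots,k$, compute $B_j=\Solve([m])$ with $s=s_{j-1}$, and reject if $\opt_{s_{j-1}}(B_j)=\bot$. At the end, accept if and only if $s_k=\beta$. By Lemmas~\ref{lem:greedy} and~\ref{lem:solve}, this decides in $O(m)$ steps whether $K$ contains a hitting set with at most $k$ points.

The numbers $s_j$ are never computed; we store only the sets $B_j$. For $|B|<n_0$, the relation $(x,t)=\opt_s(B)$ between real variables says that $(x,t)$ is a candidate satisfying $B$ and that no better candidate satisfies $B$. This is a short formula in $x$, $t$, $s$, $M$ and input numbers. Chaining $j\le k$ such formulas, for $B_1,\dots,B_j$, defines $s_j$ by a short formula in $M$ and input numbers. Consequently the two kinds of questions asked by $\Solve$ are tests, and so are the conditions $\opt_{s_{j-1}}(B_j)=\bot$ and $s_k=\beta$.

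Answer every test by its value for large $M$, using Lemma~\ref{lem:test}. A given input admits only finitely many tests, so this run coincides with the run for every sufficiently large real $M$. Every finite hitting set lies in $K$ for large $M$. The algorithm therefore accepts exactly when there is a hitting set with at most $k$ points, and it takes strongly $O(m)$ time.
\end{proof}

\section{Concluding remarks}

\begin{enumerate}
\item As a route to unbounded polyhedra, it is conjectured in \cite[Section~5]{CGW} that if the supremum $\sigma$ of the values $t\ge s$ with $P(s)\cap P(t)\neq\emptyset$ is not attained, then $P(\sigma)$ is empty. This fails for
\[
P(\omega)=\{(x,y)\in\RR^2\colon 1-\omega\le y\le(1-\omega)x\},\qquad\omega\in[0,1].
\]
For $t<1$, the point $(1/(1-t),1)$ lies in $P(0)\cap P(t)$, whereas $P(1)$ is the line $y=0$, which misses $P(0)$. Working in the ball $K$ avoids the issue.

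\item For $\ell=0$ and $\Omega$ an interval, \cite[Corollary~3]{CGW} computes the value~\eqref{eq:fa} in strongly $O(m^4)$ time, by one more parametric search on the decision algorithm. Our decision algorithm is an algebraic decision tree of bounded degree and height $O(m)$, so the same deduction now gives $O(m^2)$.

\item We have not tried to control the constants, which depend badly on $d$ and $k$. Our method also leaves open the question from~\cite{CGW} of fixed-parameter tractability for $p\ge2$, since Lemma~\ref{lem:greedy} relies on the order of the line.
\end{enumerate}

\end{document}
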